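\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{latexsym}

\newtheorem{thm}{\bf Theorem}[section]
\newtheorem{lem}[thm]{\bf Lemma}
\newtheorem{prop}[thm]{\bf Proposition}
\newtheorem{cor}[thm]{\bf Corollary}
\newtheorem{expl}[thm]{\bf Example}
\newtheorem{remark}[thm]{\bf Remark}

\newcommand{\eop}{\hspace*{\fill}$\Box$\par\medskip}

\begin{document}

\title{{\bf A representation theorem for all models of the four
\'Esik--Rondogiannis axioms}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stratified complete lattice is a complete lattice carrying a transfinite
sequence of preorderings. \'Esik and Rondogiannis based a fixed point theory for
non-monotone functions on four axioms for such structures. \'Esik represented
the structures that satisfy two additional axioms as inverse limits of complete
lattices with projections, and left the extension to more general classes open.

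We prove a representation theorem without the two additional axioms. Every
structure satisfying the four axioms can be reconstructed from the inverse
system of its quotients, once each quotient is equipped with a multivalued
join. The lattice order is given by an explicit formula, which in general
cannot be replaced by a pointwise comparison. For the structures whose lattice
order induces a partial order on every quotient, we also obtain an exact
characterization, by inverse systems of complete lattices whose maps need
preserve neither suprema nor infima. \'Esik's theorem is a special case.

No comparable characterization is possible for the whole class. Already for
$\omega$ strata and finite quotients, no Borel family of structures consists,
up to isomorphism, of exactly the structures satisfying the four axioms.
\end{abstract}

\section{Introduction}

Negation in a logic program destroys the monotonicity of its immediate
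consequence operator. Rondogiannis and Wadge \cite{RW} showed that over a
transfinite chain of truth values the operator nevertheless has a least fixed
point, provided that interpretations are compared stratum by stratum. \'Esik and
Rondogiannis \cite{ER} turned this argument into an abstract theory, which has
also been used for higher-order programs \cite{CER}. Its objects are complete
lattices $(L,\leq)$ with preorderings $\sqsubseteq_\alpha$, $\alpha<\kappa$,
subject to four axioms, denoted A1, A2, A3$^*$ and A4 below. We call them
\emph{basic models}. They form a cartesian category in which the fixed point
operation satisfies the identities of iteration theories \cite{Eseq}. The fixed
point theorem itself was later simplified and extended by Charalambidis,
Chatziagapis and Rondogiannis \cite{CCR}, in a setting where the lattice order
is the lexicographic one.

The work closest to ours is \'Esik's representation theorem
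\cite[Theorem 7.4]{Esrep}. It concerns the basic models that satisfy two more
axioms. Let $=_\alpha$ be the equivalence associated with $\sqsubseteq_\alpha$,
and let $x|_\alpha$ be the least element equivalent to $x$. Axiom A5 makes
$x\mapsto x|_\alpha$ monotone, and A6 then forces the preorderings to be
definable from $\leq$ and the equivalences. \'Esik proved that these structures
are precisely the inverse limits of complete lattices along locally completely
additive projections. In the conclusion of \cite{Esrep} he proposed extending
the theorem to the more general classes of \cite{ER}. We are not aware of an
earlier extension.

The main difficulty is the loss of A5. It is known from \cite{ER} that a basic
model is, as a set, the inverse limit of its quotients
$L|_\alpha=\{x|_\alpha:x\in L\}$. Without A5, however, the equivalence classes
need not be convex, and the order relations between their endpoints do not
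determine $\leq$ (Example~\ref{ex-two}). We show that it is enough to record
the classes into which a given class is sent by forming the join with an
element of $L|_\alpha$.

Our positive results hold for \emph{weak models}, in which A3$^*$ is relaxed to
the mere existence of the elements $x|_\alpha$. We prove the following.
\begin{itemize}
\item Every weak model $L$, and so every basic model, is isomorphic to the
structure determined by the inverse system of the sets $L|_\alpha$, equipped
with their preorderings and multivalued joins (Theorem~\ref{thm-main}).
\item The weak models in which $\leq$ induces a partial order on each quotient
are exactly the limits of inverse systems of complete lattices with `interval
maps' and partially ordered fibres (Theorem~\ref{thm-interval}). Each of the
remaining axioms corresponds to a condition on the system
(Proposition~\ref{prop-dictionary}). Imposing A3, A5 and A6 gives \'Esik's
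theorem.
\item For $\kappa=\omega$, no Borel family of weak models with finite quotients
contains a copy of every basic model with finite quotients
(Theorem~\ref{thm-borel}).
\end{itemize}
We do not give an intrinsic description of the systems that occur in the first
result. The third result shows that no Borel description exists, and that
placing a different finite structure on the quotients would not help, as long
as the limit is formed in a Borel way.

Section~\ref{sec-models} lists the axioms. Section~\ref{sec-limits} introduces
the two kinds of inverse systems that we need, and Section~\ref{sec-limitmodels}
studies the limits of systems with interval maps. Section~\ref{sec-properties}
contains the lemmas by which the order of a weak model is recovered. The
representation theorems are proved in Section~\ref{sec-rep}, and the negative
results in Section~\ref{sec-scope}.

\section{Models and examples}
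\label{sec-models}

Throughout, $\kappa$ is a limit ordinal, and $\alpha,\beta,\gamma,\delta$ range
over the ordinals below $\kappa$. Our lattice terminology is that of \cite{DP}.
A \emph{stratified complete lattice} is a complete lattice $(L,\leq)$ together
with a preordering $\sqsubseteq_\alpha$ for each $\alpha$. We write
$x=_\alpha y$ when $x\sqsubseteq_\alpha y$ and $y\sqsubseteq_\alpha x$, and put
$$[x]_\alpha=\{y: y=_\alpha x\},\qquad
(x]_\alpha=\{y: y=_\beta x \mbox{ for all } \beta<\alpha\}.$$
A \emph{weak model} is a stratified complete lattice with the following
properties.
{\em
\begin{itemize}
\item A1. If $\beta<\alpha$ and $x\sqsubseteq_\alpha y$, then $x=_\beta y$.
\item A2. If $x=_\alpha y$ for all $\alpha$, then $x=y$.
\item A3$^-$. Each class $[x]_\alpha$ has a $\leq$-least element $x|_\alpha$.
\item A4. Each class $[x]_\alpha$ is closed under nonempty suprema.
\end{itemize}
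}
As in \cite{ER}, we call $x|_\alpha$ the \emph{$\alpha$-slice} of $x$. The set
$L|_\alpha$ of all $\alpha$-slices has one element in each class, and serves as
the quotient of $L$ by $=_\alpha$. By A4, the class $[x]_\alpha$ also has a
greatest element, denoted $x|^\alpha$.

The other axioms of \cite{Esrep,ER} that we consider are these.
{\em
\begin{itemize}
\item A3. Axiom A3$^-$ holds, and $x\sqsubseteq_\alpha y$ implies
$x|_\alpha\leq y$.
\item A3$^*$. Every $X\subseteq (x]_\alpha$ has a $\sqsubseteq_\alpha$-upper
bound $y\in(x]_\alpha$ such that $y\sqsubseteq_\alpha z$ and $y\leq z$ for each
$\sqsubseteq_\alpha$-upper bound $z\in (x]_\alpha$ of $X$.
\item A4$^*$. If $x_i=_\alpha y_i$ for all $i\in I$, then
$\bigvee_{i\in I}x_i=_\alpha\bigvee_{i\in I}y_i$.
\item A5. If $x\leq y$, then $x|_\alpha\leq y|_\alpha$.
\item A6. If $x\leq y$ and $y\in(x]_\alpha$, then $x\sqsubseteq_\alpha y$.
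\end{itemize}
}
A \emph{basic model} satisfies A1, A2, A3$^*$ and A4. Following \cite{Esrep}, we
reserve the word \emph{model} for the structures satisfying A1--A6, and call a
model \emph{strong} if it satisfies A4$^*$. Every model is basic
\cite[Proposition 8.1]{Esrep}. The next lemma shows that every basic model is a
weak model.

\begin{lem}
\label{lem-A3star}
In the presence of A1, axiom A3$^*$ holds iff A3 holds and each quotient
$(x]_\alpha/{=_\alpha}$ is a complete lattice under $\sqsubseteq_\alpha$.
\end{lem}

{\sl Proof.} Assume A3$^*$. The class of the element $y$ that it provides is
the supremum of the classes of the elements of $X$. For $X=\{x\}$, the choice
$z=x$ gives $y=_\alpha x$. Any $z$ with $x\sqsubseteq_\alpha z$ lies in
$(x]_\alpha$ by A1, so that $y\leq z$. This proves A3. For the converse, let $y$
be the least element of the class that is the supremum of the classes of the
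elements of $X$. If $z\in(x]_\alpha$ is a $\sqsubseteq_\alpha$-upper bound of
$X$, then $y\sqsubseteq_\alpha z$, and $y=y|_\alpha\leq z$ by A3. \eop

In a weak model, $\leq$ induces a reflexive relation on each quotient. For
$a,b\in L|_\alpha$, write $a\leq_\alpha b$ if $x\leq y$ for some
$x\in[a]_\alpha$ and $y\in[b]_\alpha$, or equivalently, if $a\leq b|^\alpha$. We
introduce one more axiom.
{\em
\begin{itemize}
\item A5$^-$. Each relation $\leq_\alpha$ is a partial order.
\end{itemize}
}
It follows from A5, under which $\leq_\alpha$ is the restriction of $\leq$. It
also follows from A4$^*$, under which $\leq_\alpha$ is the order of the quotient
of the semilattice $(L,\vee)$ by the congruence $=_\alpha$.

Our examples will use condition D of \cite[Section 6]{Esrep}. Take a complete
lattice $L$ and a decreasing sequence of equivalences $E_\alpha$ whose
intersection is the identity and whose classes have least elements. Let
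$x|_\alpha$ be the least element of the $E_\alpha$-class of $x$, and define
\begin{equation}
\label{eq-D}
x\sqsubseteq_\alpha y\quad\mbox{iff}\quad x|_\alpha\leq y|_\alpha
\mbox{ and } x\mathrel{E_\beta}y \mbox{ for all }\beta<\alpha.
\end{equation}
Then $=_\alpha$ is $E_\alpha$, and A1, A2 and A3 hold. By
Lemma~\ref{lem-A3star}, A3$^*$ holds iff the $\alpha$-slices in each set
$(x]_\alpha$ form a complete lattice under $\leq$.

\begin{expl}
\label{ex-eight}
{\rm
Let $L$ be the $8$-element lattice
$$\bot\ <\ p,q\ <\ r\ <\ s,t\ <\ u\ <\ \top,$$
whose only incomparable pairs are $p,q$ and $s,t$. Let the nontrivial classes of
$E_0$ be $\{\bot,p\}$ and $\{t,u\}$, and let $E_\alpha$ be the identity for
$\alpha>0$. The $0$-slices $\bot,q,r,s,t,\top$ form a lattice, so (\ref{eq-D})
defines a basic model. It satisfies A5$^-$, because $\leq_0$ orders these six
slices linearly, as listed. The pair $s\leq u$ violates both A5 and A6. Axiom
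A4$^*$ fails as well, since $\bot=_0p$ but $\bot\vee q\neq_0p\vee q$.

We may also redefine $\sqsubseteq_0$ so that the classes of $\bot$ and $\top$
remain least and greatest while the other four become pairwise incomparable.
This gives a second basic model with the same order $\leq$ and the same
equivalences.
}
\end{expl}

\section{Inverse limits}
\label{sec-limits}

A \emph{stratified system} consists of nonempty sets $L_\alpha$, surjections
$h^\alpha_\beta:L_\alpha\to L_\beta$ for $\beta\leq\alpha$, and a partial order
$\sqsubseteq_\alpha$ on each $L_\alpha$. We require that $h^\alpha_\alpha$ be
the identity, that $h^\beta_\gamma\circ h^\alpha_\beta=h^\alpha_\gamma$, and
that $\sqsubseteq_\alpha$ relate only elements of the same fibre. Here
$a,b\in L_\alpha$ belong to the same \emph{fibre} if
$h^\alpha_\beta(a)=h^\alpha_\beta(b)$ for all $\beta<\alpha$.

A sequence $x\in\prod_\alpha L_\alpha$ is \emph{compatible} if
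$h^\alpha_\beta(x_\alpha)=x_\beta$ whenever $\beta\leq\alpha$. On the set
$L_\infty$ of compatible sequences, let $x\sqsubseteq_\alpha y$ iff
$x_\alpha\sqsubseteq_\alpha y_\alpha$. Then $x=_\alpha y$ iff
$x_\alpha=y_\alpha$, and A1 and A2 hold. It remains to supply $L_\infty$ with a
relation $\leq$, and we describe two ways of doing so.

A \emph{join system} is a stratified system together with functions
$k^\alpha_\beta:L_\beta\to L_\alpha$, $\beta\leq\alpha$, such that
$h^\alpha_\beta\circ k^\alpha_\beta$ is the identity, and with operations that
assign a set $a\oplus_\alpha b\subseteq L_\alpha$ to all $a,b\in L_\alpha$. For
$x,y\in L_\infty$, let
\begin{equation}
\label{eq-P}
P_\alpha(x,y)=\bigcap_{\alpha\leq\gamma<\kappa}
h^\gamma_\alpha\bigl(k^\gamma_\alpha(x_\alpha)\oplus_\gamma y_\gamma\bigr).
\end{equation}
One may think of this as the set of those values of the join of $x_\alpha$ with
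$y$ that remain possible however accurately $y$ is known. The \emph{structure
determined by} the join system is $L_\infty$ with the above preorderings and the
relation
\begin{equation}
\label{eq-order}
x\leq y\quad\mbox{iff}\quad P_\alpha(x,y)=\{y_\alpha\}\mbox{ for all }\alpha.
\end{equation}
For an arbitrary join system, this relation need not be a lattice order.

Recall that a monotone function $h:M\to N$ between complete lattices is a
\emph{projection} \cite{Scott} if there is a monotone $k:N\to M$, its
\emph{embedding}, with $h(k(a))=a$ and $k(h(z))\leq z$ for all $a$ and $z$. A
monotone $h$ is \emph{locally completely additive} \cite{Esrep} if each
$h^{-1}(a)$ is closed under nonempty suprema, and \emph{completely additive} if
it preserves all suprema.

\begin{remark}
{\rm
Definition (\ref{eq-order}) extends the construction of \cite{Esrep}. Suppose
that the $L_\alpha$ are complete lattices, that the $h^\alpha_\beta$ are
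projections with embeddings $k^\alpha_\beta$, and that
$a\oplus_\alpha b=\{a\vee b\}$. If $x$ is pointwise below $y$, then
$k^\gamma_\alpha(x_\alpha)\leq x_\gamma\leq y_\gamma$, so each term of
(\ref{eq-P}) is $\{y_\alpha\}$. Conversely, if $y_\alpha\in P_\alpha(x,y)$, then
the term $\gamma=\alpha$ gives $x_\alpha\vee y_\alpha=y_\alpha$. So in this case
(\ref{eq-order}) is the pointwise order.
}
\end{remark}

Our second construction keeps the pointwise order but gives up the projections.
Then neither suprema nor infima need be formed pointwise, and completeness of
the limit requires an argument. The following lemma may well be known. Its proof
adapts the minimality argument used by Baillon \cite{Baillon} for decreasing
families of hyperconvex spaces; see \cite{KP} for the connection between these
spaces and complete lattices.

\begin{lem}
\label{lem-complete}
If each $L_\alpha$ is a complete lattice and each $h^\alpha_\beta$ is monotone,
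then $L_\infty$ is a complete lattice under the pointwise order.
\end{lem}

{\sl Proof.} Let $X\subseteq L_\infty$. Let $U$ be the set of all
$u\in\prod_\alpha L_\alpha$ that are pointwise above every element of $X$ and
satisfy $h^\gamma_\beta(u_\gamma)\leq u_\beta$ for all $\beta\leq\gamma$. By
monotonicity, $U$ is closed under all pointwise infima, including the empty one.
Thus $U$ has a least element $z$. Since $U$ contains every upper bound of $X$ in
$L_\infty$, it suffices to prove that $z$ is compatible.

Fix $\alpha$, and let $u_\beta=h^\alpha_\beta(z_\alpha)$ for $\beta\leq\alpha$
and $u_\beta=z_\beta$ for $\beta>\alpha$. If $x\in X$ and $\beta\leq\alpha$,
then $x_\beta=h^\alpha_\beta(x_\alpha)\leq u_\beta$, so $u$ is above $X$. The
inequality $h^\gamma_\beta(u_\gamma)\leq u_\beta$ is immediate when
$\beta\leq\gamma\leq\alpha$ or $\alpha<\beta\leq\gamma$. When
$\beta\leq\alpha<\gamma$, we have
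$$h^\gamma_\beta(u_\gamma)=h^\alpha_\beta(h^\gamma_\alpha(z_\gamma))
\leq h^\alpha_\beta(z_\alpha)=u_\beta.$$
Hence $u\in U$ and $z\leq u$. For $\beta\leq\alpha$ this gives
$z_\beta\leq h^\alpha_\beta(z_\alpha)$, and the opposite inequality holds
because $z\in U$. \eop

We call a monotone function $h:M\to N$ between complete lattices an
\emph{interval map} if each $h^{-1}(a)$, $a\in N$, has a least element $k(a)$
and a greatest element $g(a)$, and if $a\leq b$ implies $k(a)\leq g(b)$. Thus
$h^{-1}(a)$ is the closed interval $[k(a),g(a)]$, and every inequality in $N$ is
the image of an inequality in $M$. This notion is self dual.

\begin{lem}
\label{lem-projection}
An interval map is a projection iff its function $k$ is monotone. The interval
maps that are projections are exactly the locally completely additive
projections.
\end{lem}

{\sl Proof.} For an interval map we always have $h(k(a))=a$ and
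$k(h(z))\leq z$. On the other hand, the embedding of a projection sends $a$ to
the least element of $h^{-1}(a)$. This proves the first claim. Closed intervals
are closed under nonempty suprema, so every interval map is locally completely
additive. Finally, if $h$ is a locally completely additive projection with
embedding $k$, then $g(a)=\bigvee h^{-1}(a)$ is the greatest element of
$h^{-1}(a)$, and $a\leq b$ implies $k(a)\leq k(b)\leq g(b)$. \eop

\section{Inverse limit models}
\label{sec-limitmodels}

An \emph{interval system} is a stratified system in which each $L_\alpha$ also
carries a complete lattice order $\leq$ and each $h^\alpha_\beta$ is an interval
map. No connection between $\leq$ and $\sqsubseteq_\alpha$ is assumed. Its
\emph{limit} is $L_\infty$ with the pointwise order, which is a stratified
complete lattice by Lemma~\ref{lem-complete}.

In this section we fix an interval system and determine which axioms hold in its
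limit. We write $k^\alpha_\beta(a)$ and $g^\alpha_\beta(a)$ for the least and
the greatest preimage of $a\in L_\beta$ under $h^\alpha_\beta$.

\begin{lem}
\label{lem-ends}
For every $a\in L_\alpha$, the set $\{x\in L_\infty:x_\alpha=a\}$ is a closed
interval $[k^\infty_\alpha(a),g^\infty_\alpha(a)]$. For $\gamma\geq\alpha$, the
$\gamma$-components of its endpoints are $k^\gamma_\alpha(a)$ and
$g^\gamma_\alpha(a)$. Moreover, $a\leq b$ holds in $L_\alpha$ iff
$k^\infty_\alpha(a)\leq g^\infty_\alpha(b)$.
\end{lem}

{\sl Proof.} For $\alpha\leq\gamma\leq\delta$, the monotone surjection
$h^\delta_\gamma$ maps $(h^\delta_\alpha)^{-1}(a)$ onto
$(h^\gamma_\alpha)^{-1}(a)$. It therefore maps the least element to the least
element, and the greatest to the greatest. So the stated components, preceded by
$h^\alpha_\gamma(a)$ for $\gamma<\alpha$, form two compatible sequences. A
compatible sequence lies between them iff its $\alpha$-component is $a$.

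If $a\leq b$, then $k^\infty_\alpha(a)\leq g^\infty_\alpha(b)$ holds in the
components below $\alpha$ by monotonicity, and in the others by the definition
of an interval map. For the converse, compare the $\alpha$-components. \eop

\begin{prop}
\label{prop-limit}
The limit $L_\infty$ is a weak model satisfying A5$^-$, with
$x|_\alpha=k^\infty_\alpha(x_\alpha)$ and $x|^\alpha=g^\infty_\alpha(x_\alpha)$.
The bijections $k^\infty_\alpha:L_\alpha\to L_\infty|_\alpha$ carry $\leq$ to
$\leq_\alpha$, the order $\sqsubseteq_\alpha$ to the restriction of
$\sqsubseteq_\alpha$, and $h^\alpha_\beta$ to the function $a\mapsto a|_\beta$.
\end{prop}

{\sl Proof.} By Lemma~\ref{lem-ends}, $[x]_\alpha$ is a closed interval with the
stated endpoints, which gives A3$^-$ and A4. The last part of that lemma says
that $a\leq b$ iff $k^\infty_\alpha(a)\leq_\alpha k^\infty_\alpha(b)$. In
particular, $\leq_\alpha$ is a partial order. The other two assertions follow
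from the definitions. \eop

\begin{prop}
\label{prop-dictionary}
The limit $L_\infty$ satisfies
\begin{itemize}
\item[(a)] A3 iff $a\sqsubseteq_\alpha b$ in $L_\alpha$ implies
$k^\gamma_\alpha(a)\leq k^\gamma_\alpha(b)$ for all $\gamma\geq\alpha$;
\item[(b)] A3$^*$ iff the condition in (a) holds and each fibre of each
$L_\alpha$ is a complete lattice under $\sqsubseteq_\alpha$;
\item[(c)] A5 iff each $h^\alpha_\beta$ is a projection;
\item[(d)] A6 iff $a\sqsubseteq_\alpha b$ whenever $a\leq b$ and $a,b$ lie in
the same fibre of $L_\alpha$;
\item[(e)] A4$^*$ iff each $h^\alpha_\beta$ is completely additive.
\end{itemize}
\end{prop}

{\sl Proof.} (a) Axiom A3 says that $a\sqsubseteq_\alpha b$ implies
$k^\infty_\alpha(a)\leq k^\infty_\alpha(b)$. Since $a$ and $b$ lie in the same
fibre, these two sequences agree below $\alpha$.

(b) The function $y\mapsto y_\alpha$ identifies $(x]_\alpha/{=_\alpha}$ with the
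fibre of $x_\alpha$. Now apply Lemma~\ref{lem-A3star}.

(c) If each $k^\infty_\alpha$ is monotone, then A5 holds. Conversely, A5 applied
to $k^\infty_\alpha(a)\leq g^\infty_\alpha(b)$, where $a\leq b$, gives
$k^\infty_\alpha(a)\leq k^\infty_\alpha(b)$. Since $k^\infty_\alpha$ is monotone
iff all the $k^\gamma_\alpha$ are, the claim follows from
Lemma~\ref{lem-projection}.

(d) The condition clearly implies A6. For the converse, apply A6 to
$k^\infty_\alpha(a)\leq g^\infty_\alpha(b)$.

(e) If the maps are completely additive, then suprema in $L_\infty$ are
pointwise, and A4$^*$ follows. Assume A4$^*$, let $X\subseteq L_\infty$, and put
$b=\bigvee_{x\in X}x_\alpha$ and $w=\bigvee_{x\in X}x|_\alpha$. Clearly
$b\leq w_\alpha$, and $w\leq g^\infty_\alpha(b)$ by Lemma~\ref{lem-ends}. Thus
$w_\alpha=b$. By A4$^*$ we have $\bigvee X=_\alpha w$, so that
$(\bigvee X)_\alpha=b$. Hence suprema are pointwise. Given
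$A\subseteq L_\alpha$, we may take $X=k^\infty_\alpha(A)$ to obtain
$h^\alpha_\beta(\bigvee A)=(\bigvee X)_\beta=\bigvee h^\alpha_\beta(A)$. \eop

\section{Some properties of weak models}
\label{sec-properties}

In this section, $L$ is an arbitrary weak model. The first lemma collects facts
about slices from \cite[Section 3]{ER} and \cite[Section 5]{Esrep}. We include
the proof because our assumptions are weaker.

\begin{lem}
\label{lem-slices}
\begin{itemize}
\item[(a)] If $\beta\leq\alpha$, then
$x|_\beta\leq x|_\alpha\leq x\leq x|^\alpha\leq x|^\beta$ and
$(x|_\alpha)|_\beta=x|_\beta=(x|_\beta)|_\alpha$. In particular,
$L|_\beta\subseteq L|_\alpha$.
\item[(b)] Suppose that $z_\beta\leq z_\alpha$ and $z_\beta=_\beta z_\alpha$
whenever $\beta\leq\alpha$. Then $\bigvee_\alpha z_\alpha=_\beta z_\beta$ for
all $\beta$.
\item[(c)] The function $x\mapsto(x|_\alpha)_{\alpha<\kappa}$ is a bijection
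from $L$ onto the set of those $a\in\prod_\alpha L|_\alpha$ with
$a_\alpha|_\beta=a_\beta$ for all $\beta\leq\alpha$. Moreover,
$x=\bigvee_\alpha x|_\alpha$.
\end{itemize}
\end{lem}

{\sl Proof.} (a) By A1, $[x]_\alpha\subseteq[x]_\beta$. This gives the
inequalities and the first equality. The class $[x|_\beta]_\alpha$ is a subset
of $[x]_\beta$ containing $x|_\beta$, which gives the second.

(b) The supremum is unchanged if the terms with $\alpha<\beta$ are omitted. The
remaining terms lie in $[z_\beta]_\beta$, and A4 applies.

(c) The function has its values in the stated set by (a), and is injective by
A2. Every sequence $a$ in that set satisfies the assumptions of (b), so it is
the image of $\bigvee_\alpha a_\alpha$. \eop

The next lemma tests an inequality by one condition for each stratum.

\begin{lem}
\label{lem-diagonal}
For all $x,y\in L$, we have $x\leq y$ iff $x|_\alpha\vee y=_\alpha y$ for all
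$\alpha$.
\end{lem}

{\sl Proof.} Necessity follows from $x|_\alpha\leq x$. For sufficiency, put
$z_\alpha=x|_\alpha\vee y$. This sequence is increasing, and
$z_\alpha=_\beta y=_\beta z_\beta$ whenever $\beta\leq\alpha$. Its supremum is
$x\vee y$ by Lemma~\ref{lem-slices}(c). By Lemma~\ref{lem-slices}(b),
$x\vee y=_\beta y$ for all $\beta$, and so $x\vee y=y$. \eop

This test is not yet a statement about the quotients, because the class of
$x|_\alpha\vee y$ need not be determined by any single slice of $y$. Even when
$a\leq y$, every class $[y]_\gamma$ may contain elements $z$ with
$a\vee z\neq_\alpha y$, as happens in Example~\ref{ex-two}. The point of the
following lemma is that the same wrong class cannot occur for all $\gamma$.

\begin{lem}
\label{lem-persistent}
Let $a,y,c\in L$ with $a\leq y$, and let $\alpha<\kappa$. Suppose that for each
$\gamma\geq\alpha$ there is some $z_\gamma=_\gamma y$ with
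$a\vee z_\gamma=_\alpha c$. Then $c=_\alpha y$.
\end{lem}

{\sl Proof.} Let $z=\bigvee_{\gamma\geq\alpha}z_\gamma$. Each $z_\gamma$ lies in
$[y]_\alpha$, and each $a\vee z_\gamma$ lies in $[c]_\alpha$. Two applications
of A4 give
$$z=_\alpha y\qquad\mbox{and}\qquad
a\vee z=\bigvee_{\gamma\geq\alpha}(a\vee z_\gamma)=_\alpha c.$$
Also, $y|_\gamma\leq z_\gamma\leq z$ for all $\gamma\geq\alpha$, so $y\leq z$ by
Lemma~\ref{lem-slices}. Thus $a\leq z$, and
$c=_\alpha a\vee z=z=_\alpha y$. \eop

We can also say exactly when a pointwise description of $\leq$ is possible.

\begin{prop}
\label{prop-pointwise}
The following are equivalent, and they hold if $L$ satisfies A5$^-$.
\begin{itemize}
\item[(i)] There are binary relations $R_\alpha$ on the sets $L|_\alpha$ such
that $x\leq y$ iff $x|_\alpha\mathrel{R_\alpha}y|_\alpha$ for all $\alpha$.
\item[(ii)] Every $x\in L$ satisfies $x=\bigwedge_\alpha x|^\alpha$.
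\item[(iii)] For all $x,y\in L$, $x\leq y$ iff
$x|_\alpha\leq_\alpha y|_\alpha$ for all $\alpha$.
\end{itemize}
\end{prop}

{\sl Proof.} Given $x$, let $z=\bigwedge_\alpha x|^\alpha$, so that
$x\leq z\leq x|^\alpha$ for all $\alpha$. The $\alpha$-slice of $x|^\alpha$ is
$x|_\alpha$. Under (i) we thus have $z|_\alpha\mathrel{R_\alpha}x|_\alpha$ for
all $\alpha$, whence $z\leq x$. Under A5$^-$ we have
$x|_\alpha\leq_\alpha z|_\alpha\leq_\alpha x|_\alpha$, whence $z=_\alpha x$ for
all $\alpha$. In both cases (ii) follows.

Assume (ii), and suppose that $x|_\alpha\leq_\alpha y|_\alpha$, i.e.,
$x|_\alpha\leq y|^\alpha$, for all $\alpha$. Given $\beta$ and $\gamma$, take
$\alpha=\max\{\beta,\gamma\}$ to get
$x|_\beta\leq x|_\alpha\leq y|^\alpha\leq y|^\gamma$. Therefore
$x=\bigvee_\beta x|_\beta\leq\bigwedge_\gamma y|^\gamma=y$. The other direction
of (iii) holds by definition, and (iii) trivially implies (i). \eop

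\section{The representation theorems}
\label{sec-rep}

Let $L$ be a weak model. Equip each set $L|_\alpha$ with the restriction of
$\sqsubseteq_\alpha$, which is a partial order. For $\beta\leq\alpha$, let
$h^\alpha_\beta(a)=a|_\beta$, and let $k^\alpha_\beta$ be the inclusion of
$L|_\beta$ in $L|_\alpha$. For $a,b\in L|_\alpha$, define the multivalued join
$$a\oplus_\alpha b=\{(a\vee z)|_\alpha : z\in[b]_\alpha\}.$$
By A1 and Lemma~\ref{lem-slices}(a), these data form a join system, which we
denote by $\mathcal{S}(L)$. Its sets and functions are the ones used in
\cite{Esrep}. The operations $\oplus_\alpha$ take the place of the lattice
orders used there.

\begin{thm}
\label{thm-main}
Every weak model $L$, and in particular every stratified complete lattice
satisfying A1, A2, A3$^*$ and A4, is isomorphic to the structure determined by
the join system $\mathcal{S}(L)$. An isomorphism is given by
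$f(x)=(x|_\alpha)_{\alpha<\kappa}$.
\end{thm}

{\sl Proof.} By Lemma~\ref{lem-slices}(c), $f$ is a bijection $L\to L_\infty$.
It preserves and reflects each $\sqsubseteq_\alpha$, since
$x=_\alpha x|_\alpha$ for all $x$. It remains to consider $\leq$.

Let $x,y\in L$ and $c\in L|_\alpha$. By (\ref{eq-P}) and
Lemma~\ref{lem-slices}(a), $c$ belongs to $P_\alpha(f(x),f(y))$ iff for each
$\gamma\geq\alpha$ there is some $z_\gamma=_\gamma y$ with
$x|_\alpha\vee z_\gamma=_\alpha c$. Taking $z_\gamma=y$ for all $\gamma$, we see
that
\begin{equation}
\label{eq-member}
(x|_\alpha\vee y)|_\alpha\in P_\alpha(f(x),f(y)).
\end{equation}

Suppose that $x\leq y$. Then the element in (\ref{eq-member}) is $y|_\alpha$. By
Lemma~\ref{lem-persistent} with $a=x|_\alpha$, the set $P_\alpha(f(x),f(y))$ has
no other element. As $\alpha$ was arbitrary, $f(x)\leq f(y)$.

Suppose conversely that $f(x)\leq f(y)$. Then (\ref{eq-order}) and
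(\ref{eq-member}) give $x|_\alpha\vee y=_\alpha y$ for all $\alpha$. By
Lemma~\ref{lem-diagonal}, $x\leq y$. \eop

\begin{cor}
\label{cor-count}
Two weak models $L$ and $L'$ are isomorphic iff $\mathcal{S}(L)$ and
$\mathcal{S}(L')$ are isomorphic. For each cardinal $\lambda\geq|\kappa|$, there
are up to isomorphism at most $2^\lambda$ weak models all of whose quotients
$L|_\alpha$ have at most $\lambda$ elements.
\end{cor}

{\sl Proof.} Both constructions respect isomorphisms, so the first claim follows
from Theorem~\ref{thm-main}. A join system whose sets have at most $\lambda$
elements can be described by at most $\lambda$ finitary relations on $\lambda$,
and $(2^\lambda)^\lambda=2^\lambda$. \eop

The triples $(a,b,c)$ with $c\in a\oplus_\alpha b$ also give rise to a
meet-dense subset of $L$.

\begin{prop}
Let $\lambda\geq|\kappa|$ be a cardinal, and let $L$ be a weak model whose
quotients $L|_\alpha$ have at most $\lambda$ elements. Then $(L,\leq)$ is the
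Dedekind--MacNeille completion of a subset with at most $\lambda$ elements.
\end{prop}

{\sl Proof.} Whenever $c\in a\oplus_\alpha b$, the set
$\{z: z=_\alpha b,\ a\vee z=_\alpha c\}$ is nonempty and, by A4, contains its
supremum. Let $T$ consist of these suprema, so that $|T|\leq\lambda$. Suppose
that $x\not\leq y$. By Lemma~\ref{lem-diagonal}, there is an $\alpha$ such that
$a=x|_\alpha$, $b=y|_\alpha$ and $c=(a\vee y)|_\alpha$ satisfy $b\neq c$. The
corresponding element $t\in T$ has $y\leq t$ and $a\vee t\neq t$, so that
$x\not\leq t$. Hence $T$ is meet-dense. The slices are join-dense, and a
complete lattice is the Dedekind--MacNeille completion of any subset that is
both join-dense and meet-dense \cite[Chapter 7]{DP}. \eop

Under A5$^-$, the multivalued joins can be replaced by lattice orders, and we
obtain an exact characterization.

\begin{thm}
\label{thm-interval}
A stratified complete lattice is a weak model satisfying A5$^-$ iff it is
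isomorphic to the limit of an interval system. This interval system is unique up
to isomorphism.
\end{thm}

{\sl Proof.} Sufficiency and uniqueness are contained in
Proposition~\ref{prop-limit}. Let $L$ be a weak model satisfying A5$^-$. Take
the stratified system underlying $\mathcal{S}(L)$, and order each $L|_\alpha$ by
$\leq_\alpha$.

We first show that $(L|_\alpha,\leq_\alpha)$ is a complete lattice. Let
$A\subseteq L|_\alpha$, and let $w$ be the supremum of $A$ in $L$. For $a\in A$
we have $a\leq w$, so $a\leq_\alpha w|_\alpha$. If $b$ is a $\leq_\alpha$-upper
bound of $A$, then $a\leq b|^\alpha$ for all $a\in A$. Hence $w\leq b|^\alpha$
and $w|_\alpha\leq_\alpha b$. Thus $w|_\alpha$ is the supremum of $A$ with
respect to $\leq_\alpha$.

Next, let $\beta\leq\alpha$. The function $h^\alpha_\beta$ is monotone, since a
pair $x\leq y$ witnessing $a\leq_\alpha a'$ also witnesses
$a|_\beta\leq_\beta a'|_\beta$. Let $b\in L|_\beta$. Both $b$ and
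$g(b)=(b|^\beta)|_\alpha$ are preimages of $b$. Every preimage $a$ satisfies
$b\leq a\leq b|^\beta$, and therefore $b\leq_\alpha a\leq_\alpha g(b)$. Finally,
if $b\leq_\beta c$, then $b\leq c|^\beta$, so that $b\leq_\alpha g(c)$. Hence
$h^\alpha_\beta$ is an interval map.

We have obtained an interval system. The bijection $f$ of
Theorem~\ref{thm-main} preserves and reflects the preorderings, and by
Proposition~\ref{prop-pointwise} it carries $\leq$ to the pointwise order. \eop

For the structure of Example~\ref{ex-eight}, the map $h^1_0$ preserves neither
the supremum of $p,q$ nor the infimum of $s,t$. So interval maps without any
adjoint do occur for basic models. When A5 is assumed,
Theorem~\ref{thm-interval} takes the following form.

\begin{cor}
\label{cor-A5}
Up to isomorphism, the basic models satisfying A5 are exactly the limits of
inverse systems of complete lattices with locally completely additive
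projections, in which each fibre of each $L_\alpha$ is given an arbitrary
complete lattice order $\sqsubseteq_\alpha$ contained in $\leq$. Such a limit
satisfies A6 iff $\sqsubseteq_\alpha$ agrees with $\leq$ on every fibre, and it
satisfies A4$^*$ iff the projections are completely additive.
\end{cor}

{\sl Proof.} Combine Theorem~\ref{thm-interval} with Lemma~\ref{lem-projection}
and Proposition~\ref{prop-dictionary}. When the functions $k^\gamma_\alpha$ are
monotone, the condition in part (a) of the proposition says just that
$\sqsubseteq_\alpha$ is contained in $\leq$. \eop

The cases of Corollary~\ref{cor-A5} in which A6 holds are \'Esik's
representations of models and strong models
\cite[Theorem 7.4, Corollary 7.7]{Esrep}. The case in which all the projections
are identities appears in \cite[Example 2.3]{Eseq}. Since the notion of an
interval map is self dual, Theorem~\ref{thm-interval} also covers the dual
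models of \cite[Section 9]{Esrep}.

\section{The scope of the representation}
\label{sec-scope}

In this section $\kappa=\omega$. We show that Theorem~\ref{thm-main} cannot be
improved in three natural ways. First, the multivalued join cannot be replaced
by the relations $\leq_\alpha$, or by the order and the binary lattice
operations on the endpoints of the classes.

\begin{expl}
\label{ex-two}
{\rm
Let $K$ consist of an element $v$ and elements $p_n,q_n,u_n$ for $n\geq0$. The
elements $p_n=(n,0)$ and $q_n=(n,1)$ are ordered as in the product
$\omega\times\{0,1\}$. All of them lie below $v$, and
$v<\cdots<u_2<u_1<u_0$. We extend the order to $K\cup\{w\}$ in two ways. In
both, $p_n<w<v$ for all $n$. In $L$, the element $w$ is above every $q_n$, while
in $L'$ it is incomparable with every $q_n$.

Both orders are complete lattices containing $K$ as a sublattice. Indeed, a set
containing $v$ or some $u_n$ has a greatest element, and a finite subset of
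$\omega\times\{0,1\}$ has its supremum in $\omega\times\{0,1\}$. Any other set
has supremum $w$, except that in $L'$ the supremum is $v$ if the set contains
some $q_n$.

Let the only nontrivial class of $E_n$ be
$$C_n=\{w\}\cup\{p_m,u_m:m\geq n\}.$$
In both lattices, $C_n$ is closed under nonempty suprema and has endpoints $p_n$
and $u_n$. The $0$-slices form the complete chain $p_0<q_0<q_1<\cdots<v$, and
the $(n+1)$-slices in $C_n$ form the chain $p_n<p_{n+1}<u_n$. Thus (\ref{eq-D})
turns $L$ and $L'$ into basic models.

All endpoints of classes lie in $K$. Hence $L$ and $L'$ have the same
preorderings, the same endpoints $x|_n$ and $x|^n$, the same relations $\leq_n$,
and the same sublattice generated by the endpoints. Nevertheless they are not
isomorphic. The only element that is not a slice is $w$, and it is comparable
with every element in $L$ but not in $L'$. The join systems detect the
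difference: in $L$ we have $q_0\oplus_np_n=\{p_n\}\cup\{q_m:m\geq n\}$, whereas
in $L'$ this set also contains $v$.
}
\end{expl}

Second, neither A3$^-$ nor A4 can be omitted.

\begin{prop}
There are $2^{2^{\aleph_0}}$ pairwise non-isomorphic stratified complete
lattices in which each $=_n$ has finitely many classes and A1, A2 and A3$^*$
hold. The same is true with A4 in place of A3$^*$.
\end{prop}

{\sl Proof.} For $x\in\{0,1\}^\omega$, let $x^{(n)}$ consist of the first $n$
terms of $x$ followed by zeros. Let $S\subseteq\{0,1\}^\omega$ contain all
sequences that are eventually zero. Order $S$ by $x\leq y$ iff $x=y$ or
$x=y^{(n)}$ for some $n$, and add a greatest element $\top$ to obtain $L_S$. A
subset of $S$ with at least two elements has an infimum, namely its longest
common prefix followed by zeros. So $L_S$ is a complete lattice.

Let $E_n$ have $\{\top\}$ as a class and identify $x,y\in S$ when
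$x^{(n)}=y^{(n)}$. The least element of the class of $x\in S$ is $x^{(n)}$. The
$n$-slices in each $(x]_n$ form a chain with at most two elements, so
(\ref{eq-D}) gives A1, A2 and A3$^*$. The classes are closed under nonempty
infima, so reversing $\leq$ gives a structure satisfying A1, A2 and A4.

There are $2^{2^{\aleph_0}}$ choices of $S$. An isomorphism $L_S\to L_{S'}$
induces a permutation of each $\{0,1\}^n$, and these permutations together with
$S$ determine $S'$. Hence at most $2^{\aleph_0}$ choices belong to any one
isomorphism type. \eop

In a fixed countable signature there are only $2^{\aleph_0}$ inverse systems of
finite structures, up to isomorphism. So neither of these two classes can be
represented by systems carried by the quotients.

Third, we turn to a converse of Theorem~\ref{thm-main}. For finite quotients,
\'Esik's theorem and Theorem~\ref{thm-interval} provide a Borel set of systems
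whose limits are exactly the structures in question. We show that nothing of
this kind exists for basic models.

By a \emph{Borel family} we mean a family of structures
$(L_p,\leq^p,(\sqsubseteq^p_n)_{n<\omega})$, indexed by a Borel subset $B$ of a
Polish space, with the following properties. All the sets $L_p$ lie in one
Polish space, and the sets
$$\{(p,x):x\in L_p\},\qquad\{(p,x,y):x\leq^py\},\qquad
\{(p,x,y):x\sqsubseteq^p_ny\}$$
are Borel. The rank function of a well-founded relation $\prec$ is given by
$\rho(x)=\sup\{\rho(y)+1:y\prec x\}$. We use the classical boundedness theorem
\cite[Theorem 31.1]{Kechris}: the rank function of an analytic well-founded
relation on a Polish space is bounded by a countable ordinal.

\begin{thm}
\label{thm-borel}
Let $\kappa=\omega$, and let $(L_p)_{p\in B}$ be a Borel family of weak models
such that each $L_p|_0$ is finite. Then there is a countable basic model $M$,
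with every $M|_n$ finite, that is isomorphic to no $L_p$.
\end{thm}

{\sl Proof.} In any weak model, write $y\prec x$ if $x\leq y$ and $x\neq_0y$. We
claim that $\prec$ is well-founded when $=_0$ has finitely many classes.
Otherwise there is a sequence $x_0\leq x_1\leq\cdots$ whose consecutive terms
lie in different classes. Then two distinct classes each contain infinitely many
terms. By A4, the supremum of the sequence belongs to both, a contradiction.

Now put $(p,y)\prec(p,x)$ when $p\in B$ and $y\prec x$ in $L_p$. This relation
is Borel and well-founded. By the boundedness theorem, there is a countable
limit ordinal $\xi$ greater than the rank of every element of every $L_p$.

Let $M$ be the set of all ordinals up to and including $\xi+1$, with the
reverse of the usual order. It is a complete chain in which every nonempty set
contains its supremum. Call an ordinal even or odd according to the parity of
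its finite part, and enumerate the ordinals below $\xi$ as
$\eta_0,\eta_1,\ldots$. Let the classes of $E_n$ be the singletons $\{\eta_i\}$
for $i<n$, the set of the remaining even ordinals, and the set of the remaining
odd ordinals. In the order of $M$, the last two classes have least elements
$\xi$ and $\xi+1$. The relations $E_n$ decrease and their intersection is the
identity. Axiom A4 holds, and the $n$-slices form a finite chain. Hence
(\ref{eq-D}) makes $M$ a basic model with finite quotients.

In $M$, we have $\eta'\prec\eta$ iff $\eta'$ is a smaller ordinal than $\eta$
and has the opposite parity. Every ordinal $\eta$ is the supremum of the
ordinals $\eta'+1$ for such $\eta'$. By induction, $\rho(\eta)=\eta$. Thus $M$
has an element of rank $\xi$, and cannot be isomorphic to any $L_p$. \eop

A join system on finite initial segments of $\omega$ is given by a sequence of
finite tables, so we may code it by a point of the Baire space.

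\begin{cor}
For $\kappa=\omega$, the set of codes of those join systems of finite sets that
determine a basic model is not Borel. The same holds for weak models.
\end{cor}

{\sl Proof.} Compatibility, the preorderings and the relation (\ref{eq-order})
are defined from the tables by quantifiers over countable sets. So if either set
of codes were Borel, the structures determined by its members would form a Borel
family of weak models with finite quotients. By Theorem~\ref{thm-main}, this
family would contain a copy of every basic model with finite quotients, contrary
to Theorem~\ref{thm-borel}. \eop

\section{Conclusion}

Axioms A5 and A6 are not needed in order to reconstruct a stratified complete
lattice from its quotients. Given A1 and A2, it suffices that the equivalence
classes have least elements and be closed under nonempty suprema, provided that
the quotients carry multivalued joins. When the induced relations on the
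quotients are partial orders, ordinary limits of complete lattices suffice, and
each further axiom can be read off from the inverse system. For the full class
of \cite{ER}, an exact characterization by Borel conditions is impossible even
for $\omega$ strata and finite quotients.

Between these two situations lie the weak models that satisfy
$x=\bigwedge_\alpha x|^\alpha$. By Proposition~\ref{prop-pointwise}, they are
exactly the ones whose order is a pointwise limit of binary relations on the
quotients. We leave open an intrinsic description of their systems of relations.

\end{document}
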